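\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\begin{document}
\title[How Much Randomness Does One-Pass Quantization Need?]{How Much Randomness Does One-Pass Neural Network Quantization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic path following quantization (SPFQ) rounds the weights of a layer in one pass over its $N$ inputs, tossing a coin for every weight. On arbitrary normalized data with $m$ samples, its error per neuron is roughly $\sqrt m$. Without coins, a single neuron can be forced to have error of order $\sqrt N$. We ask whether the other neurons of the layer can take the place of the coins, and we show that they can. For $6\le m\le N$, the optimal worst-case mean error of a one-pass quantizer for $n$ neurons, with $b$ random bits and an infinite alphabet, is of order $\sqrt m+m\sqrt N/(2^bn+m)$. Thus randomness becomes unnecessary at width $\sqrt{mN}$, and each random bit is worth a doubling of the width. The upper bound is attained by choosing the coins of SPFQ with a deterministic rule that couples the neurons. We also determine, to within ten bits, the randomness needed to make every neuron accurate with a prescribed probability. An extension to finite alphabets shows that online vector balancing in a fixed dimension $m\geq 6$ needs exactly $(\frac12+o(1))\log_2N$ random bits to reach polylogarithmic expected discrepancy at time $N$.
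\end{abstract}
\maketitle

\section{Introduction}
Post-training quantization compresses a trained neural network by moving its weights to a discrete alphabet, while keeping its output on a small data set nearly unchanged. Path following methods \cite{LS,ZZS,ZS} do this in a single pass. They visit the inputs of a layer in order and round each weight so as to cancel the error accumulated so far. The original method, GPFQ, is deterministic, and its analysis in \cite{LS,ZZS} assumes random data. Zhang and Saab \cite{ZS} moved the randomness from the data to the quantizer. Their algorithm, SPFQ, is accurate on arbitrary data, which is what makes an analysis of deep networks possible.

For one neuron, some randomness is indispensable. The data can always present a column orthogonal to the current error of a deterministic rule, and then nothing can be cancelled. However, a layer has many neurons, and they all see the same data. A single column cannot be orthogonal to all of their errors, provided the quantizer keeps those errors spread out. This suggests the question we study:
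\begin{quote}
\emph{Can the other neurons of a layer replace the coins of SPFQ? If so, how many neurons, or how many coins, are needed?}
\end{quote}

\subsection{Related work}
Let $X\in\R^{m\times N}$ be the input to a layer with weights $W\in\R^{N\times n}$, and let $Q$ be the quantized weights. The columns $u_1,\dots,u_n$ of $U=X(W-Q)$ are the errors of the neurons. We normalize so that the alphabet has step size one and the columns of $X$ have norm at most one. Then SPFQ satisfies $\|u_j\|_2\lesssim\sqrt{m\log N}$ with high probability \cite[Lemma 3.1]{ZS}. The method was extended to one-bit alphabets and to pruning in \cite{HZS}.

The analysis of SPFQ builds on the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS} for online vector balancing. That line of work was continued in \cite{LSS}, and Kulkarni, Reis and Rothvoss \cite{KRR} obtained errors that are subgaussian with an absolute constant. These results place no limit on the number of random bits. At the other extreme, the $\sqrt N$ obstruction for deterministic algorithms goes back to Spencer \cite{Spencer}. Online algorithms with few random bits have been studied for other problems \cite{RWS}, but we know of no such results for vector balancing or quantization. For one neuron and inputs of bounded precision, Newman's general sampling argument \cite{Newman} reduces the randomness nonconstructively to about $\log_2(mN)$ bits. We show that with an infinite alphabet the right answer is half of this.

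The restriction to one pass is essential to the question. If all of $X$ may be examined first, then the linear algebraic rounding of \cite{BF,BG} gives $\|u_j\|_2\le\sqrt m/2$ deterministically; see Lemma~\ref{lem:round}. Related offline methods appear in \cite{MS,DiscQuant,Sao}, and \cite{ZZCS} analyzes OPTQ and Qronos, which also use all of $X$ in advance.

\subsection{Contributions and organization}
In Section~\ref{sec:alg} we introduce \emph{coupled path following quantization} (CPFQ). It runs the SPFQ iteration, but decides deterministically, and jointly for all neurons, whether to round up or down. In Section~\ref{sec:infinite} we prove that, for all data and all weights,
\begin{equation}\label{eq:intro-gram}
U^\top U\preceq 4nI+D\qquad\text{for a diagonal matrix $D\succeq0$ with }\tr D\le4mN .
\end{equation}
The diagonal matrix $D$ accounts for the neurons that the data have singled out. A refinement of the algorithm gives error $O(\sqrt m\log(2n))$ on all but $\sqrt{mN}$ neurons, however wide the layer is. We also give a variant that is as fast as SPFQ and recovers the full-network relative error rate of \cite{ZS} with no random bits.

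In Section~\ref{sec:lower} we prove matching lower bounds for all one-pass quantizers. For $6\le m\le N$ and $b$ random bits, the result is
\begin{equation}\label{eq:intro-minimax}
\inf_{\text{quantizers}}\ \sup_{X,W}\ \E\,\frac1n\sum_{j=1}^n\|u_j\|_2\ \asymp\ \sqrt m+\frac{m\sqrt N}{2^bn+m}.
\end{equation}
One might expect the critical width to be $m$, the number of errors needed to span $\R^m$. It is instead $\sqrt{mN}$, because the data can attack groups of neurons in turn and store all the damage in one subspace. We also show that keeping every neuron within error $R$ with probability $1-\gamma$ takes
\[
\log_2\frac{m\sqrt N}{\gamma R}+O(1)
\]
random bits, for $\sqrt m\log(n/\gamma)\lesssim R\lesssim\sqrt N$.

In Section~\ref{sec:finite} we treat finite alphabets, including signs. There the upper bound in \eqref{eq:intro-minimax} holds up to logarithmic factors and an additive term that depends on the size of the alphabet. Appendix~\ref{app:plane} shows that some restriction on $m$ is needed in the lower bounds: for $m=2$, about $\log_2\log_2N$ random bits suffice.

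\section{Deterministic Quantization Algorithm}\label{sec:alg}
We first fix the model and recall a classical rounding lemma. We then write SPFQ for a whole layer and describe the rule that replaces its coins.

\subsection{Notation and preliminaries}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The standard basis vectors are $e_j$. For $V\in\R^{m\times n}$, we denote by
\[
E_1(V)\ge E_2(V)\ge\dots\ge E_n(V)
\]
the Euclidean norms of its columns in decreasing order.

\subsubsection{One-pass quantizers}
Let $X_t\in\R^m$ be the $t$-th column of $X$, and let $w_t,q_t\in\R^n$ be the $t$-th rows of $W$ and $Q$. Unless stated otherwise, $\|X_t\|_2\le1$ and the alphabet is $\Z$. For the alphabet $\delta\Z$ and a known bound $\mu$ on the column norms, all errors are multiplied by $\delta\mu$. Set
\[
U_t:=\sum_{i=1}^tX_i(w_i-q_i)^\top,\qquad U:=U_N,\qquad u_j:=Ue_j .
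\]

\begin{definition}
A \emph{deterministic one-pass quantizer} chooses each $q_t\in\Z^n$ as a function of $m,n,N$ and $(X_i,w_i)_{i\le t}$. A one-pass quantizer \emph{with $b$ random bits} is a list of $2^b$ deterministic ones, of which one is selected uniformly at random, independently of $X$ and $W$. The selected index is the \emph{seed}.
\end{definition}

\subsubsection{Balanced rounding}
We call $q\in\Z^n$ a \emph{rounding} of $c\in\R^n$ if $q_j\in\{\lfloor c_j\rfloor,\lceil c_j\rceil\}$ for all $j$. The following facts are well known \cite{BF,BG}.

\begin{lemma}\label{lem:round}
Given $Y\in\R^{m\times n}$ and $c\in\R^n$, one can find each of the following with polynomially many arithmetic operations, and the first with $O(mn)$.
\begin{enumerate}
\item[(a)] A rounding $q$ of $c$ with $\|Y(c-q)\|_2^2\le\frac14\sum_{j:\,c_j\notin\Z}\|Ye_j\|_2^2$.
\item[(b)] A vector $z$ with $\lfloor c_j\rfloor\le z_j\le\lceil c_j\rceil$ for all $j$, with $Yz=Yc$, and with at most $m$ nonintegral entries.
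\item[(c)] A rounding $q$ of $c$ with $\|Y(c-q)\|_2^2\le\frac m4\max_j\|Ye_j\|_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An unbiased random rounding of $c_j$ has variance at most $1/4$. So for any $y\in\R^m$, one of the two choices of $q_j$ satisfies $\|y+(c_j-q_j)Ye_j\|_2^2\le\|y\|_2^2+\frac14\|Ye_j\|_2^2$. Round the nonintegral entries greedily in this way.

(b) Start from $z=c$. As long as $z$ has more than $m$ nonintegral entries, $\ker Y$ contains a nonzero vector supported on them. Move $z$ along it until another entry becomes an integer.

(c) Apply (a) to the vector $z$ from (b). Every rounding of $z$ is a rounding of $c$.
\end{proof}

\subsection{Path following for a whole layer}
Let $P_t$ be the orthogonal projection onto $X_t^\perp$, and define
\begin{equation}\label{eq:c}
c_t:=w_t+\frac{U_{t-1}^\top X_t}{\|X_t\|_2^2},
\end{equation}
with $c_t:=w_t$ if $X_t=0$. For any choice of $q_t$, the residual $r_t:=c_t-q_t$ satisfies
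\begin{equation}\label{eq:recursion}
U_t=P_tU_{t-1}+X_tr_t^\top .
\end{equation}
The quantization phase of SPFQ obtains $q_t$ by rounding the entries of $c_t$ independently and without bias. The two terms in \eqref{eq:recursion} have orthogonal column spaces. Hence, whenever each $q_t$ is a rounding of $c_t$,
\begin{equation}\label{eq:trivial}
\|u_j\|_2\le\sqrt N\qquad\text{for all }j .
\end{equation}

\subsection{CPFQ}
Algorithm~\ref{alg:main} maintains a diagonal matrix $\Delta$ that dominates the Gram matrix of the errors. It rounds so that the residual is nearly orthogonal to the directions in which this domination is nearly tight. When one neuron has too much influence on these directions, the algorithm first raises that neuron's entry of $\Delta$.

For later use, we allow arbitrary vectors $c_t$, which may depend on all earlier decisions. We say that the input has \emph{load} $s$ if each $c_t$ has at most $s$ nonintegral entries. CPFQ is the case in which $s=n$ and $c_t$ is given by \eqref{eq:c}, so that $V_t=U_t$.

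\begin{algorithm}[ht]
\caption{Coupled rounding}\label{alg:main}
\DontPrintSemicolon
\KwInput{A load $s\ge1/2$, and pairs $(X_t,c_t)$ revealed one at a time}
Set $V_0=0\in\R^{m\times n}$ and $\Delta=4sI_n$\;
\For{$t=1$ \KwTo $N$}{
\While{some column $j$ of $Y:=V_{t-1}(\Delta-V_{t-1}^\top V_{t-1})^{-1}$ has $\|Ye_j\|_2^2>1/m$}{
Increase $\Delta_{jj}$ by $1$\;}
Find a rounding $q_t$ of $c_t$ with $\|Y(c_t-q_t)\|_2^2\le1/4$, using Lemma~\ref{lem:round}(c)\;
Set $V_t=P_tV_{t-1}+X_t(c_t-q_t)^\top$\;}
\KwOutput{The roundings $q_1,\dots,q_N$}
\end{algorithm}

\section{Error Bounds with Infinite Alphabets}\label{sec:infinite}
We begin with \eqref{eq:intro-gram}. The proof uses the upper barrier of Batson, Spielman and Srivastava \cite{BSS}, with a diagonal barrier that moves one entry at a time. Diagonal majorants of Gram matrices are familiar from Pietsch factorization; see \cite{Tropp09}.

\begin{lemma}[Diagonal domination]\label{lem:gram}
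On any input of load $s\ge1/2$, Algorithm~\ref{alg:main} is well defined, and it increases $\Delta$ at most $4mt$ times in its first $t$ steps. Moreover,
\[
V_t^\top V_t\prec4sI+D_t
\]
for a diagonal matrix $D_t\succeq0$ with $\tr D_t\le4mt$.
\end{lemma}
\begin{proof}
For $0\preceq G\prec\Delta$, let $H:=(\Delta-G)^{-1}$ and
\[
\Psi(G,\Delta):=\tr(GH)=\tr(\Delta H)-n .
\]
The first expression shows that $\Psi\ge0$, and the second that $\Psi$ is nondecreasing in $G$. If $G=V^\top V$ and $Y=VH$, then $Y^\top Y=HGH$, and
\begin{equation}\label{eq:H}
H\Delta H=H+Y^\top Y,\qquad H\preceq\Delta^{-1}+Y^\top Y .
\end{equation}
The identity follows from $\Delta=H^{-1}+G$. For the inequality, multiply on both sides by $\Delta^{1/2}$ and put $A=\Delta^{-1/2}G\Delta^{-1/2}$. It then reads $(I-A)^{-1}\preceq I+A(I-A)^{-2}$, which holds because $0\preceq A\prec I$.

Initially $G=0\prec\Delta$ and $\Psi=0$. Suppose that $G=V_{t-1}^\top V_{t-1}\prec\Delta$ at the start of step $t$.

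First consider an increase of $\Delta_{jj}$. Since $\Delta\succeq2I$, \eqref{eq:H} gives $H_{jj}\le\frac12+\|Ye_j\|_2^2$. By the Sherman--Morrison formula, $\Psi=\tr(GH)$ decreases by
\begin{equation}\label{eq:drop}
\frac{\|Ye_j\|_2^2}{1+H_{jj}}\ge\frac{\|Ye_j\|_2^2}{\frac32+\|Ye_j\|_2^2}\ge\frac{2}{3m+2}\ge\frac2{5m}.
\end{equation}
In particular the while loop terminates, and Lemma~\ref{lem:round}(c) supplies the required rounding.

Next consider the residual $r=c_t-q_t$. We have $\|r\|_2^2\le s$ and $\|Yr\|_2^2\le1/4$, so \eqref{eq:H} yields
\[
r^\top Hr\le\frac{s}{4s}+\frac14=\frac12,\qquad r^\top H\Delta Hr\le\frac34 .
\]
The first bound implies $G+rr^\top\prec\Delta$. By the Sherman--Morrison formula again,
\[
\Psi(G+rr^\top,\Delta)-\Psi(G,\Delta)=\frac{r^\top H\Delta Hr}{1-r^\top Hr}\le\frac32 .
\]
Finally, $P_tX_t=0$ gives
\[
V_t^\top V_t=V_{t-1}^\top P_tV_{t-1}+\|X_t\|_2^2\,rr^\top\preceq G+rr^\top .
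\]
Thus $V_t^\top V_t\prec\Delta$, and the update from $V_{t-1}$ to $V_t$ raises $\Psi$ by at most $3/2$. Since $\Psi\geq 0$, \eqref{eq:drop} allows at most $\frac{5m}2\cdot\frac{3t}2\le4mt$ increases in $t$ steps. Take $D_t=\Delta-4sI$.
\end{proof}

The next lemma converts diagonal domination into bounds on individual columns.

\begin{lemma}\label{lem:count}
Let $V\in\R^{m\times n}$ satisfy $V^\top V\preceq\lambda I+D$, where $\lambda>0$ and $D\succeq0$ is diagonal with $\tr D\le\beta$. Then, for $1\le k\le n$,
\[
E_k(V)\le\frac1k\sum_{j=1}^kE_j(V)\le\Bigl(\frac{m\lambda}k+\frac{m\beta}{k^2}\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
With $\Delta=\lambda I+D$, the hypothesis is equivalent to $V\Delta^{-1}V^\top\preceq I_m$. Taking traces gives $\sum_j\|Ve_j\|_2^2/\Delta_{jj}\le m$. For a set $S$ of $k$ indices, the Cauchy--Schwarz inequality now gives $(\sum_{j\in S}\|Ve_j\|_2)^2\le m\sum_{j\in S}\Delta_{jj}\le m(\lambda k+\beta)$.
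\end{proof}

\begin{theorem}\label{thm:upper}
CPFQ uses polynomially many arithmetic operations. For all $X$ and $W$, it satisfies \eqref{eq:intro-gram} and the following bounds.
\begin{enumerate}
\item[(a)] $\displaystyle\frac1n\sum_{j=1}^n\|u_j\|_2\le2\sqrt m+\frac{4m\sqrt N}{n+m}$.
\item[(b)] $\displaystyle\frac1n\sum_{j=1}^n|\langle u_j,\theta\rangle|\le2+\frac{2\sqrt{mN}}n$ for every unit vector $\theta\in\R^m$.
\item[(c)] $\displaystyle\sum_{j>k}E_j(U)^2\lesssim mn+\frac{m^2N}{k+m}$ for every $k\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gram} with $s=n$ gives \eqref{eq:intro-gram} and the operation count.

(a) If $n\ge m$, use Lemma~\ref{lem:count} with $k=n$. If $n<m$, use \eqref{eq:trivial}.

(b) With $\Delta=4nI+D$ we have $\sum_j\langle u_j,\theta\rangle^2/\Delta_{jj}\le1$. Hence $(\sum_j|\langle u_j,\theta\rangle|)^2\le\tr\Delta\le4n^2+4mN$.

(c) Suppose $k\ge m$, and delete the $k$ columns of $U$ with the largest $D_{jj}$. The remaining matrix has rank at most $m$ and squared operator norm at most $4n+4mN/k$, which gives the claim. If $k<m$, use the bound for $k=m$ and add the $m$ largest columns. By \eqref{eq:trivial}, they contribute at most $mN$.
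\end{proof}

Taking $\theta=e_i$ in (b) shows that, for $n\ge\sqrt{mN}$, the mean absolute error over the neurons is at most $4$ on every sample.

Lemma~\ref{lem:count} still allows a small fixed fraction of a very wide layer to have large errors. To improve on this, we split the error among several copies of Algorithm~\ref{alg:main}, each with half the load of the previous one.

\begin{theorem}\label{thm:cascade}
For every $1\le k\le n$, there is a deterministic one-pass quantizer, using polynomially many arithmetic operations, such that for all $X$ and $W$,
\[
E_k(U)\le8\sqrt m\,\log_2\frac{2n}k+\frac{2m\sqrt N}k .
\]
\end{theorem}
\begin{proof}
Let $s_\ell=2^{-\ell}n$, and let $J\geq 0$ be the least integer with $s_J\le\max\{k,\sqrt{mN}\}$. Then $J\le\log_2(2n/k)$ and $s_J\ge1/2$. For each level $\ell=0,\dots,J$, run a copy of Algorithm~\ref{alg:main} with load $s_\ell$ and state $V^{(\ell)}_t$.

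At time $t$, compute $c_t$ from \eqref{eq:c}. Assign neuron $j$ to the first level $\ell<J$ with $\|V^{(\ell)}_{t-1}e_j\|_2\le5\sqrt m$, or to level $J$ if there is no such level. Each level receives $X_t$ and the vector that agrees with $c_t$ on its assigned neurons and is zero elsewhere. The outputs of the levels add up to a rounding $q_t$ of $c_t$. By \eqref{eq:recursion},
\[
U_t=\sum_{\ell=0}^JV^{(\ell)}_t .
\]

We check by induction on $t$ that the loads are respected. This is clear for level $0$. Let $\ell<J$, so that $s_\ell>\sqrt{mN}$. Lemmas~\ref{lem:gram} and~\ref{lem:count} give, for every index $p>s_\ell/2$,
\[
E_p(V^{(\ell)}_{t-1})^2\le\frac{4ms_\ell}p+\frac{4m^2N}{p^2}\le24m .
\]
So at most $s_{\ell+1}$ columns of $V^{(\ell)}_{t-1}$ have norm above $5\sqrt m$. Only these neurons can be assigned to level $\ell+1$, as required.

At a level $\ell<J$, the norm of a column can grow only when it is at most $5\sqrt m$, and then by at most one. It therefore never exceeds $6\sqrt m$. At the last level,
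\[
E_k(V^{(J)}_N)^2\le\frac{4m(k+\sqrt{mN})}k+\frac{4m^2N}{k^2}\le4\Bigl(\sqrt m+\frac{m\sqrt N}k\Bigr)^2 .
\]
The theorem follows from $E_k(U)\le6J\sqrt m+E_k(V^{(J)}_N)$.
\end{proof}

If only the Frobenius norm matters, there is a much cheaper rule. It amounts to greedy path following across the neurons.

\begin{proposition}[Fast CPFQ]\label{prop:fast}
At each time $t$, round the vector $c_t$ in \eqref{eq:c} by Lemma~\ref{lem:round}(a) with $Y=P_tU_{t-1}$. This takes $O(mNn)$ operations in total, and
\[
\|U\|_F^2\le2mn+\tfrac12mN .
\]
\end{proposition}
\begin{proof}
Let $S=\max_t\|U_t\|_F^2$ and $y_t=P_tU_{t-1}r_t$. Then $y_t\perp X_t$ and $\|y_t\|_2^2\le S/4$. By \eqref{eq:recursion}, $U_tU_t^\top=\Sigma_t+\Xi_t$, where $\Sigma_0=\Xi_0=0$ and
\[
\Sigma_t=P_t\Sigma_{t-1}P_t+\|r_t\|_2^2X_tX_t^\top,\qquad\Xi_t=P_t\Xi_{t-1}P_t+y_tX_t^\top+X_ty_t^\top .
\]
Since $P_t+X_tX_t^\top\preceq I$, induction gives $\Sigma_t\preceq nI$, as in \cite[Lemma B.1]{ZS}. The three terms of $\Xi_t$ are orthogonal in the Frobenius inner product, so $\|\Xi_t\|_F^2\le\|\Xi_{t-1}\|_F^2+S/2$. Taking traces, we obtain
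\[
S\le mn+\sqrt{mNS/2}\le mn+S/2+mN/4 .\qedhere
\]
\end{proof}

We now pass to an $L$-layer ReLU network $\Phi$ with weights $W^{(i)}\in\R^{N_{i-1}\times N_i}$, arbitrary data $X$, and the alphabet $\delta\Z$. Let $X^{(i)}$ and $\widetilde X^{(i)}$ be the activations of the original and the quantized network, and put $\mu_i=\max_j\|X^{(i)}e_j\|_2$. As in \cite[Algorithm 1]{ZS}, each layer is first aligned by solving $\widetilde X^{(i-1)}\widetilde W^{(i)}=X^{(i-1)}W^{(i)}$. This step is not one-pass, and we assume, as that algorithm does, that the equations are solvable.

\begin{corollary}\label{cor:network}
If each $\widetilde W^{(i)}$ is quantized by fast CPFQ with input $\widetilde X^{(i-1)}$, then the quantized network $\widetilde\Phi$ satisfies
\[
\|\Phi(X)-\widetilde\Phi(X)\|_F\le\delta\sqrt{2m(N_{L-1}+N_L)}\ \sum_{i=0}^{L-1}\mu_i\prod_{k=i}^{L-2}\bigl(\delta\sqrt{N_k}\bigr).
\]
\end{corollary}
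\begin{proof}
Let $\widetilde\mu_i=\max_j\|\widetilde X^{(i)}e_j\|_2$, so that $\widetilde\mu_0=\mu_0$. The error before the $i$-th activation is $\widetilde X^{(i-1)}(\widetilde W^{(i)}-Q^{(i)})$. The ReLU is $1$-Lipschitz, so \eqref{eq:trivial} gives $\widetilde\mu_i\le\mu_i+\delta\sqrt{N_{i-1}}\,\widetilde\mu_{i-1}$. Hence $\widetilde\mu_{L-1}$ is at most the sum in the statement. Apply Proposition~\ref{prop:fast} to the last layer.
\end{proof}

\noindent\textbf{Remarks on the error bounds.}
Suppose that the weights are independent standard Gaussians, that $L\ge2$ and $\delta\le1$, and that $N_0\mu_0^2\lesssim\|X\|_F^2$. Let $N_{\max}$ be the largest width and fix an integer $p\geq2$. By \cite[Corollary 3.5]{ZS}, with probability at least $1-\sum_k2N_kN_{k-1}^{-p}$ over the weights,
\[
\mu_i^2\le(4p\log N_{\max})^i\,\|X\|_F^2\prod_{k=1}^{i-1}N_k\qquad(1\le i\le L).
\]
The same corollary gives $\E_\Phi\|\Phi(X)\|_F^2\ge(2\pi)^{-L}\|X\|_F^2\prod_{k=1}^LN_k$. Substituting into Corollary~\ref{cor:network}, we get
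\[
\frac{\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\E_\Phi\|\Phi(X)\|_F^2}\le C_{L,p}\,\frac{m(\log N_{\max})^{L-1}}{\min\{N_{L-1},N_L\}} .
\]
So the rate $m(\log N_{\max})^{L+1}/N_{\min}$ of \cite{ZS}, with $N_{\min}$ the smallest width including the output layer, is attained at the same computational cost without a stochastic quantizer.

\section{Lower Bounds and the Number of Random Bits}\label{sec:lower}
We now show that the term $m\sqrt N/k$ cannot be avoided. The data attack the neurons in groups of about $m/2$, using half of the dimensions. The other half store the errors already created. After each attack, the storage subspace is tilted so as to absorb a share of the new errors. The quantizer may try to use this tilt to cancel old errors. The tilt can be chosen to prevent that, for the same reason that Brownian motion is transient in three or more dimensions.

\begin{lemma}\label{lem:lower}
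Let $m\ge6$ and $1\le k\le n$, and let every entry of $W$ equal $1/2$. For each deterministic one-pass quantizer there is an $X$ such that at least $k/2$ neurons satisfy
\[
\|u_j\|_2\ge\frac{m\sqrt N}{23(k+m)} .
\]
\end{lemma}
\begin{proof}
Let $d=\lfloor m/2\rfloor\ge3$, and work in $\R^{2d}\subseteq\R^m$. Split the first $k$ neurons into groups $S_1,\dots,S_J$ of size at most $d-1$. Since $d-1\ge m/4$, we can take
\[
J=\Bigl\lceil\frac k{d-1}\Bigr\rceil\le\frac{4(k+m)}m .
\]
If $J>N$, the claimed bound is below $1/2$, and one unit column followed by zero columns suffices. Assume therefore that $J\le N$, and put $T=\lfloor N/J\rfloor\ge N/(2J)$.

We construct $J$ phases of $T$ columns each, together with matrices $\Pi_0,\dots,\Pi_J\in\R^{d\times2d}$ with orthonormal rows. The matrix $\Pi_0$ is arbitrary. We write $\Pi_i^\perp\in\R^{d\times 2d}$ for a matrix whose rows form an orthonormal basis of $\ker\Pi_i$.

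At each time $t$ of phase $i$, choose a unit vector $X_t\in\ker\Pi_{i-1}$ orthogonal to $U_{t-1}e_j$ for all $j\in S_i$. This is possible because $|S_i|<d$. Then $\Pi_{i-1}U_t$ is constant during the phase. Every entry of $w_t-q_t$ has absolute value at least $1/2$, so for $j\in S_i$ the quantity $\|\Pi_{i-1}^\perp U_te_j\|_2^2$ grows by at least $1/4$ per step. Thus the vectors $\xi_{ij}:=\Pi_{i-1}^\perp U_{iT}e_j$ satisfy
\begin{equation}\label{eq:pump}
\|\xi_{ij}\|_2\ge\sqrt T/2\qquad(j\in S_i).
\end{equation}

At the end of the phase, set
\[
\Pi_i=\sqrt{\frac{i-1}i}\ \Pi_{i-1}+\frac1{\sqrt i}\ O_i\Pi_{i-1}^\perp
\]
for an orthogonal matrix $O_i\in\R^{d\times d}$ to be chosen. The rows of $\Pi_i$ are orthonormal, and the vectors $a_{ij}:=\sqrt i\,\Pi_iU_{iT}e_j$ obey
\[
a_{ij}=a_{i-1,j}+O_i\xi_{ij} .
\]
Define
\[
F_i:=\sum_{j\in S_1\cup\dots\cup S_i}\|a_{ij}\|_2^{2-d},\qquad F_0:=0 .
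\]
By Lemma~\ref{lem:newton}, the Haar average of $\|a_{ij}\|_2^{2-d}$ over $O_i$ is $\max\{\|a_{i-1,j}\|_2,\|\xi_{ij}\|_2\}^{2-d}$. We bound this using $a_{i-1,j}$ for the earlier groups and using \eqref{eq:pump} for $S_i$. It follows that some $O_i$ gives
\[
F_i\le F_{i-1}+|S_i|\,(\sqrt T/2)^{2-d},
\]
and we choose it.

Let all columns after time $JT$ be zero. Since the quantizer is deterministic, this procedure defines one fixed matrix $X$. We have $F_J\le k(\sqrt T/2)^{2-d}$, so at most $2^{2-d}k\le k/2$ of the first $k$ neurons have $\|a_{Jj}\|_2<\sqrt T/4$. The others satisfy
\[
\|u_j\|_2\ge\frac{\|a_{Jj}\|_2}{\sqrt J}\ge\frac14\sqrt{\frac TJ}\ge\frac{\sqrt N}{4\sqrt2\,J}\ge\frac{m\sqrt N}{23(k+m)} .\qedhere
\]
\end{proof}

Neurons and seeds can be exchanged in both directions. Given a deterministic quantizer for $2^bn$ neurons, we can run it on $2^b$ copies of $W$ and output the copy named by the seed. Conversely, the $2^b$ members of a randomized quantizer, run side by side, form a deterministic quantizer for $2^bn$ neurons. This leads to our main result.

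\begin{theorem}\label{thm:minimax}
Let $6\le m\le N$.
\begin{enumerate}
\item[(a)] For all $n\ge1$ and $b\ge0$, with the infimum taken over one-pass quantizers with $b$ random bits,
\[
\inf\ \sup_{X,W}\ \E\,\frac1n\sum_{j=1}^n\|u_j\|_2\asymp\sqrt m+\frac{m\sqrt N}{2^bn+m}.
\]
\item[(b)] For $n\ge m$ and $0\le k\le n/4$, with the infimum taken over deterministic one-pass quantizers,
\[
\inf\ \sup_{X,W}\ \sum_{j>k}E_j(U)^2\asymp mn+\frac{m^2N}{k+m}.
\]
CPFQ attains this order for all $k$ simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, applied in (a) to $2^b$ copies of $W$.

For the lower bounds, let all weights equal $1/2$. It suffices to obtain the two terms separately. If $X=[\,I_m\ \ 0\,]$, then every neuron has error at least $\sqrt m/2$, which gives the first term in both parts. For the second term in (a), apply Lemma~\ref{lem:lower} to all $2^bn$ neurons of the side-by-side quantizer.

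For the second term in (b), apply Lemma~\ref{lem:lower} with $p=\min\{n,4k+m\}$ in place of $k$. We have $p\ge\max\{4k,m\}$. So after the $k$ largest errors are removed, at least $p/2-k\ge p/4\ge(k+m)/8$ errors of size at least $m\sqrt N/(92(k+m))$ remain.
\end{proof}

The guarantee of SPFQ holds for all neurons at once with high probability. We next determine how many random bits a guarantee of this kind requires.

\begin{theorem}\label{thm:bits}
Let $m\ge6$ and $0<\gamma<1/2$, and suppose that
\[
16\sqrt m\,\log_2\frac{2n}\gamma\le R\le\frac{\sqrt N}{47}.
\]
Let $b_*$ be the least $b$ for which some one-pass quantizer with $b$ random bits satisfies $\prob(\max_j\|u_j\|_2>R)\le\gamma$ for all $X$ and $W$. Then
\[
\log_2\frac{m\sqrt N}{\gamma R}-7\ \le\ b_*\ \le\ \log_2\frac{m\sqrt N}{\gamma R}+3 .
\]
The upper bound is attained with a number of arithmetic operations polynomial in $m$, $n$, $N$ and $1/\gamma$.
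\end{theorem}
\begin{proof}
For the upper bound, let $M=2^b$ be the least power of two with $\gamma M\ge4m\sqrt N/R$. Apply Theorem~\ref{thm:cascade} to $M$ copies of $W$, with $k=\lceil\gamma M\rceil$. The $k$-th largest of the $Mn$ errors is at most
\[
8\sqrt m\,\log_2\frac{2n}\gamma+\frac{2m\sqrt N}{\gamma M}\le R .
\]
Hence at most $k-1\le\gamma M$ copies contain a neuron with error above $R$.

For the lower bound, suppose that $M$ seeds suffice. Fix all weights to be $1/2$ and consider the $M$ versions of the first neuron. Put $k_0=\lfloor m\sqrt N/(47R)\rfloor$, so that $k_0\geq m\ge 6$, and let $k=\min\{M,k_0\}$. By Lemma~\ref{lem:lower}, there is an $X$ on which at least $k/2$ seeds give an error of at least $m\sqrt N/(46k_0)>R$. Therefore $k\le2\gamma M<M$, which forces $k=k_0$. We conclude that
\[
M\ge\frac{k_0}{2\gamma}\ge\frac67\cdot\frac{m\sqrt N}{94\,\gamma R}\ge2^{-7}\,\frac{m\sqrt N}{\gamma R}.\qedhere
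\]
\end{proof}

For one neuron and a fixed failure probability, an error of order $\sqrt m$ therefore costs $\frac12\log_2(mN)+O(1)$ random bits once $N/m$ exceeds a constant. Our bounds concern the error at a fixed time, which is the relevant quantity in quantization. Controlling all times at once costs more. Indeed, the orthogonal columns used for \eqref{eq:pump} drive a new group of seeds above error $R$ every $\lfloor4R^2\rfloor+1$ steps, so at least of order $mN/R^2$ seeds are then needed.

\section{Error Bounds with Finite Alphabets}\label{sec:finite}
The lower bounds hold for every alphabet contained in $\Z$. The upper bounds need a new argument, because the correction in \eqref{eq:c} can be large for a neuron with a large error. As in \cite{ALS,HZS}, we replace the projection $P_t$ by the damped map $I-\eta X_tX_t^\top$. We use several values of $\eta$ at once, with weaker damping for larger errors.

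The following analogue of Lemma~\ref{lem:gram} uses the matrix exponential as a pessimistic estimator, in the manner of \cite{WX}. It is important that the bound on $\tr D_t$ does not depend on $\eta$. Throughout this section, $\Lambda:=\log(m+3N)>1$.

\begin{lemma}\label{lem:damped}
Let $0<\eta\le1$, and let the pairs $(X_t,c_t)$ be revealed one at a time, with load $s>0$. There is a deterministic rule for choosing roundings $q_t$ of $c_t$ such that the iterates
\[
V_t=(I-\eta X_tX_t^\top)V_{t-1}+X_t(c_t-q_t)^\top,\qquad V_0=0,
\]
satisfy, for all $t\le N$,
\[
V_t^\top V_t\preceq\frac{2s\Lambda^2}\eta I+D_t
\]
with $D_t\succeq0$ diagonal and $\tr D_t\le3\Lambda mN$.
\end{lemma}
\begin{proof}
Let $\lambda=2s\Lambda/\eta$. For $d\in[0,\infty)^n$ write $\Delta=\lambda I+\diag(d)$, and define
\[
\Theta(V):=\min_{d\ge0}\Bigl\{\frac1m\sum_jd_j+\tr\exp(V\Delta^{-1}V^\top)\Bigr\}.
\]
We have $\Theta(0)=m$, and we will maintain $\Theta(V_t)\le m+3t$. This suffices. Indeed, the trace is at least $m$, so a minimizer has $\sum_jd_j\le3mN$. It also has $V_t\Delta^{-1}V_t^\top\preceq\Lambda I$, that is, $V_t^\top V_t\preceq\Lambda\Delta$.

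Fix $t$, and write $x=X_t$, $V=V_{t-1}$ and $\widehat V=(I-\eta xx^\top)V$. The $m\times(m+1)$ matrix $Z=[\,I-\eta xx^\top,\ \sqrt\eta\,x\,]$ satisfies $ZZ^\top\preceq I$, and
\[
A(d):=\widehat V\Delta^{-1}\widehat V^\top+\eta xx^\top=Z\begin{pmatrix}V\Delta^{-1}V^\top&0\\0&1\end{pmatrix}Z^\top .
\]
So the ordered eigenvalues of $A(d)$ are bounded by the $m$ largest eigenvalues of the block matrix. Consequently
\[
\tr e^{A(d)}\le\tr\exp(V\Delta^{-1}V^\top)+e-1 .
\]
From now on, let $d\geq 0$ minimize $\frac1m\sum_jd_j+\tr e^{A(d)}$, and write $A=A(d)$. The minimum is at most $\Theta(V)+2\le m+3N$, so $A\preceq\Lambda I$. The vectors $g_j:=\widehat Ve_j/\Delta_{jj}$ satisfy
\begin{equation}\label{eq:kkt}
g_j^\top e^Ag_j\le\frac1m,\qquad\|g_j\|_2^2\le\frac\Lambda\lambda=\frac\eta{2s}.
\end{equation}
The first bound says that the derivative in $d_j$ is nonnegative at the minimizer. The second follows from $\Delta_{jj}g_jg_j^\top\preceq A$.

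Apply Lemma~\ref{lem:round}(b) to $c_t$ and the matrix with columns $g_j$. Let $S$ be the set of nonintegral entries of the resulting vector $z$, so that $|S|\le\min\{m,s\}$. For any rounding $q$ of $z$, the residual $r=c_t-q$ satisfies $\sum_jr_jg_j=\sum_{j\in S}(z_j-q_j)g_j$ and $r^\top\Delta^{-1}r\le s/\lambda\le\eta/2$. With $B_j:=xg_j^\top+g_jx^\top$, this gives
\[
V_t\Delta^{-1}V_t^\top\preceq A-\frac\eta2xx^\top+\sum_{j\in S}(z_j-q_j)B_j .
\]
By Lemma~\ref{lem:trace}(a) and (c), we can choose the entries $q_j$, $j\in S$, one after another so that
\begin{equation}\label{eq:estimator}
\tr\exp(V_t\Delta^{-1}V_t^\top)\le\tr\exp\Bigl(A-\frac\eta2xx^\top+\frac18\sum_{j\in S}B_j^2\Bigr).
\end{equation}

We have $B_j^2\preceq2\|g_j\|_2^2xx^\top+2g_jg_j^\top$, and \eqref{eq:kkt} gives $\sum_{j\in S}\|g_j\|_2^2\le\eta/2$. Hence the exponent on the right of \eqref{eq:estimator} is at most $A+\Gamma$, where $\Gamma:=\frac14\sum_{j\in S}g_jg_j^\top$ satisfies $0\preceq\Gamma\preceq I$. Since $e^\Gamma\preceq I+2\Gamma$, Lemma~\ref{lem:trace}(b) and \eqref{eq:kkt} yield
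\[
\tr\exp(V_t\Delta^{-1}V_t^\top)\le\tr e^A+\frac12\sum_{j\in S}g_j^\top e^Ag_j\le\tr e^A+\frac12 .
\]
Therefore $\Theta(V_t)\le\Theta(V_{t-1})+3$.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $h>0$ there is a deterministic one-pass quantizer with the following properties for all $X$ and $W$. Each $q_t$ is a rounding of a vector $c_t$ with $\|c_t-w_t\|_\infty\le h$, and
\[
\frac1n\sum_{j=1}^n\|u_j\|_2\le16\,\Lambda^2\log_2^2(2n)\Bigl(\sqrt m+\frac mh+\frac{m\sqrt N}n\Bigr).
\]
In particular, if $K$ is an integer and all weights have absolute value at most $K-h$, then the quantizer only uses the alphabet $\{-K,\dots,K\}$.
\end{theorem}
\begin{proof}
Set
\[
J=\lfloor\log_2n\rfloor+1,\qquad\rho=16J\Lambda^2\Bigl(\sqrt m+\frac mh+\frac{m\sqrt N}n\Bigr),\qquad\eta=\frac{8m\Lambda^2}{\rho^2}\le1 .
\]
For $\ell=0,\dots,J-1$, run a copy of the rule in Lemma~\ref{lem:damped} with load $2^{-\ell}n$, damping $2^{-\ell}\eta$ and state $V^{(\ell)}_t$. At time $t$, define
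\[
c_t=w_t+\sum_{\ell=0}^{J-1}2^{-\ell}\eta\,\bigl(V^{(\ell)}_{t-1}\bigr)^\top X_t .
\]
Assign neuron $j$ to the first level with $\|V^{(\ell)}_{t-1}e_j\|_2\le2^\ell\rho$. Each level rounds the entries of $c_t$ assigned to it, as in the proof of Theorem~\ref{thm:cascade}. Summing the recursions of the levels shows that $U_t=\sum_\ell V^{(\ell)}_t$.

Suppose that the assignment is defined and respects the loads up to time $t$. Lemmas~\ref{lem:damped} and~\ref{lem:count} give, for every level and every $1\le p\le n$,
\begin{equation}\label{eq:level}
\Bigl(\frac1p\sum_{j=1}^pE_j(V^{(\ell)}_t)\Bigr)^2\le\frac{2m\Lambda^2n}{\eta p}+\frac{3\Lambda m^2N}{p^2}\le\rho^2\Bigl(\frac n{4p}+\frac{n^2}{8p^2}\Bigr).
\end{equation}
For $p>2^{-\ell-1}n$, the right side is at most $4^\ell\rho^2$. So at most $2^{-\ell-1}n$ columns of $V^{(\ell)}_t$ have norm above $2^\ell\rho$. For $\ell=J-1$ this number is less than one. Hence the assignment at time $t+1$ is also defined and respects the loads.

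Every column at level $\ell$ has norm at most $2^\ell\rho+1\le2^{\ell+1}\rho$ at all times. It follows that
\[
\|c_t-w_t\|_\infty\le2J\eta\rho=\frac{16Jm\Lambda^2}\rho\le h .
\]
Finally, \eqref{eq:level} with $p=n$ shows that each of the $J$ levels contributes at most $\rho$ to the mean error.
\end{proof}

The smallest case is online vector balancing. Here vectors $X_t$ from the unit ball arrive one at a time, and each must receive a sign $\varepsilon_t\in\{\pm1\}$ on arrival.

\begin{corollary}\label{cor:signs}
Let $m\ge6$ and $2^b\le\sqrt N$. With the infimum taken over online signing algorithms with $b$ random bits,
\[
\frac{m\sqrt N}{2^b+m}\ \lesssim\ \inf\ \sup_X\ \E\,\Bigl\|\sum_{t=1}^N\varepsilon_tX_t\Bigr\|_2\ \lesssim\ \frac{m\sqrt N}{2^b+m}\,\log^4(mN).
\]
In particular, for fixed $m\ge6$, an expected discrepancy polylogarithmic in $N$ is attainable with $\lfloor\frac12\log_2N\rfloor$ random bits and requires $\frac12\log_2N-O(\log\log N)$ of them.
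\end{corollary}
\begin{proof}
A signing is a quantization of the constant weight $1/2$ to $\{0,1\}$, through $\varepsilon_t=1-2q_t$. The lower bound is thus Lemma~\ref{lem:lower} with $k=n=2^b$. If $2^b\ge m$, the upper bound is Theorem~\ref{thm:finite} with $n=2^b$ and $h=1/2$, for which $c_t\in[0,1]^n$. If $2^b<m$, choose each sign greedily, which gives discrepancy at most $\sqrt N$.
\end{proof}

When the weights are at most $K/2$, we may take $h=K/2$ in Theorem~\ref{thm:finite}. The bound is then optimal up to logarithmic factors for $n\geq m$ and $N\ge m\ge6$, provided that $K\gtrsim\sqrt m$ or $n\lesssim K\sqrt N$. We do not know whether the term $m/h$ can be removed in the remaining range. We also leave open whether the logarithm in Theorem~\ref{thm:cascade} can be reduced, and what happens for $m\in\{3,4,5\}$.

\begin{thebibliography}{99}
\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{Proceedings of STOC}, pages 14--20, 2021.
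\bibitem{BG} I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.}, 41:1--9, 1981.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3(1):1--8, 1981.
\bibitem{DiscQuant} J.~Chee, A.~Backurs, R.~Heck, L.~Zhang, J.~Kulkarni, T.~Rothvoss, and S.~Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
\bibitem{KRR} J.~Kulkarni, V.~Reis, and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{Proceedings of STOC}, 2024.
\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.
\bibitem{LSS} Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. In \emph{Proceedings of ITCS}, 2022.
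\bibitem{LS} E.~Lybrand and R.~Saab. A greedy algorithm for quantizing neural networks. \emph{J. Mach. Learn. Res.}, 22(156), 2021.
\bibitem{MS} J.~Maly and R.~Saab. A simple approach for quantizing neural networks. \emph{Appl. Comput. Harmon. Anal.}, 66:138--150, 2023.
\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2):67--71, 1991.
\bibitem{RWS} N.~Reingold, J.~Westbrook, and D.~D. Sleator. Randomized competitive algorithms for the list update problem. \emph{Algorithmica}, 11:15--32, 1994.
\bibitem{Sao} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal. Product-aware deterministic rounding for quantized matrix multiplication. arXiv:2609.31641, 2026.
\bibitem{Spencer} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 23(1):68--74, 1977.
\bibitem{Tropp09} J.~A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In \emph{Proceedings of SODA}, 2009.
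\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.
\bibitem{WX} A.~Wigderson and D.~Xiao. Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory Comput.}, 4:53--76, 2008.
\bibitem{HZS} H.~Zhang and R.~Saab. Unified stochastic framework for neural network quantization and pruning. arXiv:2412.18184, 2024.
\bibitem{ZZCS} H.~Zhang, S.~Zhang, I.~Colbert, and R.~Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
\bibitem{ZS} J.~Zhang and R.~Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\bibitem{ZZS} J.~Zhang, Y.~Zhou, and R.~Saab. Post-training quantization for neural networks with provable guarantees. \emph{SIAM J. Math. Data Sci.}, 5(2):373--399, 2023.
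\end{thebibliography}

\appendix
\section{Useful Lemmata}
The first lemma is Newton's theorem for a uniform spherical shell; see \cite[Theorem 9.7]{LL}.

\begin{lemma}\label{lem:newton}
Let $d\ge3$, let $a,\xi\in\R^d$ be not both zero, and let $O$ be a Haar distributed orthogonal matrix. Then $\E\|a+O\xi\|_2^{2-d}=\max\{\|a\|_2,\|\xi\|_2\}^{2-d}$.
\end{lemma}

\begin{lemma}\label{lem:trace}
Let $A$ and $B$ be real symmetric matrices of the same size.
\begin{enumerate}
\item[(a)] If $A\preceq B$, then $\tr e^A\le\tr e^B$.
\item[(b)] $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item[(c)] For every $z\in\R$, some $q\in\{\lfloor z\rfloor,\lceil z\rceil\}$ satisfies $\tr e^{A+(z-q)B}\le\tr e^{A+B^2/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the monotonicity of eigenvalues, and (b) is the Golden--Thompson inequality. For (c), let $q$ be the unbiased random rounding of $z$. Hoeffding's lemma, applied to each eigenvalue of $B$, gives $\log\E e^{(z-q)B}\preceq B^2/8$. By \cite[Corollary 3.3]{Tropp12}, which is a consequence of Lieb's concavity theorem,
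\[
\E\tr e^{A+(z-q)B}\le\tr\exp\bigl(A+\log\E e^{(z-q)B}\bigr).
\]
Apply (a), and take a value of $q$ for which the trace is at most its mean.
\end{proof}

\section{The Case of Two Samples}\label{app:plane}
In the plane there is no room to store old errors while creating new ones, and the conclusion of Lemma~\ref{lem:lower} fails.

\begin{proposition}\label{prop:plane}
Let $m=2$, $N\ge2$ and $k=\lceil2\log_2N\rceil<n$. There is a deterministic one-pass quantizer with $\sum_{j>k}E_j(U)^2\le7n$ for all $X$ and $W$.
\end{proposition}
\begin{proof}
Zero columns do not affect $U$, so we may assume there are none. We use \eqref{eq:c} and \eqref{eq:recursion}, but allow any $q_t\in\Z^n$. Write $P_tU_{t-1}=\nu_ta_t^\top$, where $\nu_t$ is a unit normal to $X_t$ and $a_t\in\R^n$. Then $a_1=0$ and
\[
a_{t+1}=\alpha a_t+\beta r_t,\qquad\alpha=\langle\nu_t,\nu_{t+1}\rangle,\quad\beta=\langle X_t,\nu_{t+1}\rangle,\quad\alpha^2+\beta^2\le1 .
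\]
Let $\omega_i=\min\{1,2^{n-k-i}\}$ and $\varphi(a)=\min_\pi\sum_i\omega_ia_{\pi(i)}^2$, where $\pi$ ranges over permutations.

Fix $t$, write $a=a_t$ and $r=r_t$, and relabel the neurons so that $|a_1|\le\dots\le|a_n|$. The identity permutation then attains the minimum. The numbers $g_i=\omega_ia_i$ satisfy $|g_i|\ge|g_{i-1}|/2$. Each entry $r_i$ may be chosen freely in a coset of $\Z$. Choose them in order so that the partial sums $y_i=\sum_{j\le i}r_jg_j$ satisfy $|y_i|\le|g_i|/2$. If $g_i=0$, then $y_{i-1}=0$, and we take $|r_i|\le1/2$. Otherwise $|r_i|\le(|y_i|+|y_{i-1}|)/|g_i|\le3/2$. At the end,
\[
|y_n|\le\tfrac12\sqrt{\omega_n\varphi(a)}\le\frac{\sqrt{\varphi(a)}}{2N}.
\]
Using the same permutation to bound $\varphi(a_{t+1})$, we obtain
\[
\varphi(a_{t+1})\le\alpha^2\varphi(a_t)+\frac94\beta^2n+|y_n|\le\Bigl(1+\frac1{2N}\Bigr)\max\Bigl\{\varphi(a_t),\frac{9n}4\Bigr\}.
\]
Hence $\varphi(a_N)\le\frac94\sqrt e\,n\le4n$. The $n-k$ neurons with weight $\omega_i=1$ at time $N$ have total squared error at most $\varphi(a_N)+\|r_N\|_2^2\le7n$.
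\end{proof}

Apply Proposition~\ref{prop:plane} to $n$ copies of one neuron, where $n$ is the least power of two with $n\ge8k$. By Markov's inequality, a random copy has error at most $\sqrt{56}$ with probability at least $3/4$. Thus $\log_2\log_2N+O(1)$ random bits suffice for bounded error when $m=2$, whereas Theorem~\ref{thm:bits} requires $\frac12\log_2N-O(1)$ bits when $m=6$.

\end{document}
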